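# The Probability That a Random $\{-1,1\}$-Polytope Is Not Extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson, Pajor and Rudelson showed that the symmetric convex hull of $N$ random points of $\{-1,1\}^n$, $2n\le N\le 2^n$, is likely to have Gelfand numbers, entropy and combinatorial dimension of the largest possible order. We determine how far their probability estimates can be improved. For large $n$, the parameter of index $k\ge2$ falls below a small multiple of its extremal value with probability $2^{-\Theta(N(n-k+1))}$. The constant in the exponent tends to $1$ as the multiple tends to $0$ and $N/\min\{k,n-k+1\}\to\infty$, matching the probability that $n-k+1$ coordinates repeat another one. For the combinatorial dimension we assume that $k/n$ is bounded away from $1$, and we show that this restriction cannot be removed.

## 1. Introduction

This article concerns the exceptional members of the class of $\{-1,1\}$-polytopes. Given $x_1,\dots,x_N\in\{-1,1\}^n$, let
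$$K_{n,N}=\operatorname{absconv}(x_1,\dots,x_N),$$
and let $\Gamma$ be the $N\times n$ matrix with rows $x_i$. The polytope is *random* if the $x_i$ are independent and uniformly distributed.

We write $\|\cdot\|$ for the Euclidean norm, $B_p^n$ for the unit ball of $\ell_p^n$, and $P_E$, $P_\sigma$ for the orthogonal projections onto a subspace $E$ and onto $\mathbb R^\sigma$. The least number of translates of $B$ that cover $A$ is $\mathcal N(A,B)$. Singular values are listed as $s_1\ge s_2\ge\cdots$.

Mendelson, Pajor and Rudelson [11] proved that three scale-sensitive parameters of a random $K_{n,N}$ are as large as possible, up to constants. Depending on the parameter and the scale, their exceptional sets have probability at most $\exp(-cn)$ or $\exp(-cn^\beta N^{1-\beta})$. The second bound comes from an inclusion theorem of [9], and it has the same form in the much more general theorem of [6]. Both bounds are $e^{-o(N)}$ when $N/n\to\infty$.

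There is an evident limit to any improvement: if enough columns of $\Gamma$ coincide, the parameters vanish. We show that this limit gives the correct exponent, with one exception.

**Definition 1.1.** Let $K\subset\mathbb R^n$ be compact, convex and symmetric, and let $1\le k\le n$. Throughout, $m=n-k+1$.

- The *Gelfand number* $c_k(K)$ is the infimum of $\max_{x\in K\cap E}\|x\|$ over subspaces $E$ of dimension $m$.
- The *entropy modulus* (see [3]) is $g_k(K)=\inf_{\varepsilon>0}\varepsilon\,\mathcal N(K,\varepsilon B_2^n)^{1/k}$.
- The number $f_k(K)$ is the largest $\varepsilon\ge0$ such that $\varepsilon B_\infty^\sigma\subset P_\sigma K$ for some $\sigma$ with $|\sigma|=k$.

Thus the combinatorial dimension of $K$ at scale $\varepsilon$ is at least $k$ exactly when $f_k(K)\ge\varepsilon$. A lower bound on $g_k$ bounds the covering numbers from below at every scale, and $g_n$ is equivalent to the volume radius. All three parameters vanish if $\dim K<k$.

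We work in the same range as [11].

**Assumption 1.** $n\ge2$ and $2n\le N\le 2^n$.

Put
$$L=\log\frac{2N}{n},\qquad \varphi_k=\min\left\{\sqrt n,\ \sqrt{\frac{n\log(2N/k)}{k}}\right\}.$$
Under Assumption 1 we have $1\le L\le n$ and $\varphi_n=\sqrt L$. Moreover,
$$\frac kj\,\varphi_k\le\varphi_j\le\varphi_k\quad(k\le j\le n),\qquad \varphi_j\ge c\sqrt n\quad(j\le\lceil\log_2N\rceil).\tag{1}$$
By the Carl–Pajor estimates ([2]; see [11, Section 2]), every $K=K_{n,N}$ satisfies
$$c_k(K)\le C\varphi_k,\qquad \mathcal N(K,C\varphi_kB_2^n)\le2^k,\qquad \operatorname{vol}(P_\sigma K)^{1/k}\le \frac{C\varphi_k}{\sqrt n}\quad(|\sigma|=k).\tag{2}$$
In particular $g_k(K)\le C\varphi_k$ and $f_k(K)\le C\varphi_k/\sqrt n$. A coordinate section also gives $c_k(K)\le\sqrt m$. This term is absent from the two-sided estimate in [11, Theorem 3.10], which needs it when $m$ is much smaller than $L$.

Accordingly, the events on which extremality fails by a factor $\delta$ are
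$$\mathcal C_k(\delta)=\{c_k(K_{n,N})\le\delta\min(\sqrt m,\varphi_k)\},$$
$$\mathcal G_k(\delta)=\{g_k(K_{n,N})\le\delta\varphi_k\},\qquad \mathcal F_k(\delta)=\{f_k(K_{n,N})\le\delta\varphi_k/\sqrt n\}.$$

**Theorem 1.2.** *For every $0<\eta<1$ there are $\delta,C_0>0$ with the following property. Suppose that Assumption 1 holds, $n\ge C_0$ and $2\le k\le n$. Let $\Omega$ be $\mathcal C_k(\delta)$, $\mathcal G_k(\delta)$ or, provided that $k\le(1-\eta)n$, $\mathcal F_k(\delta)$. If $N\ge C_0\min\{k,m\}$, then*
$$2^{-Nm}\le\Pr(\Omega)\le2^{-(1-\eta)Nm}.$$
*Without the last condition on $N$,*
$$2^{-Nm}\le\Pr(\Omega)\le2^{-(1-\eta)(N-k)m}.$$
*The upper bounds also hold for $k=1$.*

Since $N-k\ge N/2$, the order of the exponent is determined in both cases. Its leading constant is left open only when $k$, $n-k$ and $N$ are all comparable. Taking $k=n$, for example, the volume radius is at least $c(\eta)\sqrt L$ outside an event of probability $2^{-(1-\eta)N}$, whereas it is zero with probability at least $2^{-N}$.

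The combinatorial dimension behaves differently near $k=n$.

**Theorem 1.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $0<\delta\le c$, $\delta^2L\ge64$ and $(1-c\delta^2)n\le k\le n$. Then*
$$\tfrac12\exp\left(-4N(n/N)^{\delta^2/32}\right)\le\Pr(\mathcal F_k(\delta))\le\exp\left(-cN(n/N)^{C\delta^2}\right).$$

So the probability in [11, Theorem 3.1], which covers dimensions up to $n$, already has the right form. It improves to $1-e^{-cNn}$ once a fixed proportion of the coordinates is given up, with constants depending on that proportion.

The closest results with exponents of the size in Theorem 1.2 concern the rank. For square Bernoulli matrices, the sharp exponent for fixed corank was found in [8]; see [18] for growing corank. The order of the exponent was found in [14] for corank at most $c\sqrt n$, and in [7] for every corank. Information on the rank, or even on singular values, does not suffice here. The inclusion $N^{-1/2}B_2^N\subset B_1^N$ gives
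$$c_k(K_{n,N})\ge s_k(\Gamma)/\sqrt N,\tag{3}$$
but the right-hand side never exceeds $\sqrt{n/k}$, and so misses the logarithm in $\varphi_k$. We show instead that a small section forces most vertices to lie near a few affine subspaces, and we count such configurations.

Section 2 contains the deterministic part of the argument. The upper bounds in Theorem 1.2 are proved in Section 3, together with two corollaries. Section 4 gives the examples behind the lower bounds.

The letters $c,C$ denote positive constants that may vary between occurrences. They are absolute unless a dependence is indicated. Logarithms are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$.

## 2. Deterministic Estimates

The main result of this section turns a small section into a measure with many small variances. The entropy spent does not depend on the dimension. Trading entropy for covariance is familiar from measure decompositions such as Eldan's [4]; here the cost is controlled by a Gelfand number.

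**Theorem 2.1.** *Let $K\subset\mathbb R^n$ be compact, convex and symmetric, with $c_k(K)<r$. Let $(x_j)_{j\in J}$ be a non-empty finite family in $K$, and let $\theta>0$. Then there is a probability vector $p$ on $J$ with Shannon entropy*
$$H(p)\ge\log|J|-2r^2/\theta$$
*such that the covariance matrix of $\sum_jp_j\delta_{x_j}$ has at least $m$ eigenvalues not exceeding $\theta$.*

*Proof.* Choose $E$ of dimension $m$ with $K\cap E\subset rB_2^n$. Write $b(p)=\sum p_jx_j$, and let $b_0$ be the barycentre for the uniform weights. Among probability vectors with $b(p)-b_0\in E$, take one that maximizes
$$H(p)+\frac{\|b(p)-b_0\|^2}{2\theta}.$$
The maximum is at least $\log|J|$. Since $b(p)-b_0\in2K\cap E$, the second term is at most $2r^2/\theta$. This proves the entropy bound.

Let $\Sigma$ be the covariance matrix, and let $F$ be spanned by its eigenvectors with eigenvalues greater than $\theta$. Suppose that $\dim F\ge k$. Then $F\cap E$ contains a non-zero vector, which we write as $\Sigma v$ with $v\in F$. For small $|t|$, the weights
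$$p_j(t)=p_j\bigl(1+t\langle v,x_j-b(p)\rangle\bigr)$$
form a probability vector with barycentre $b(p)+t\Sigma v$, so they satisfy the constraint. The second derivative of the maximized function at $t=0$ is
$$-\langle v,\Sigma v\rangle+\|\Sigma v\|^2/\theta>0,$$
a contradiction. Hence $\dim F\le k-1$. $\square$

The next four lemmas transfer lower bounds between parameters and between scales, using classical tools. The first rests on Pisier's regular ellipsoids [13, Chapter 7]. For every symmetric convex body $K\subset\mathbb R^n$ there is an ellipsoid $\mathcal E$ with $\mathcal N(\mathcal E,K)\le e^{Cn}$ such that, for each $i$, some subspace $F$ of codimension less than $i$ satisfies $K\cap F\subset C(n/i)\mathcal E$.

**Lemma 2.2.** *Let $K=K_{n,N}$ satisfy Assumption 1, and let $a>0$. If $c_j(K)\ge a\sqrt{\min\{n-j+1,L\}}$ for all $j\le k$, then $g_k(K)\ge e^{-Cn/k}a\sqrt L$.*

*Proof.* Take Pisier's ellipsoid in the span of $K$, with semi-axes $\beta_1\ge\beta_2\ge\cdots$. Then $c_{j+i-1}(K)\le C(n/i)\beta_j$. For $j\le k$ put $u=k-j+1$ and $i=\lceil u/2\rceil$. We have $j+i-1\le k$ and $n-(j+i-1)+1\ge u/2$. Since $L\le n$,
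$$\beta_j\ge ca\,\frac un\sqrt{\min\{u,L\}}\ge ca\sqrt L\,(u/n)^{3/2}.$$
As $k!/n^k\ge e^{-n}$, it follows that $\prod_{j\le k}\beta_j\ge e^{-Cn}(a\sqrt L)^k$. Finally, for every $\varepsilon>0$,
$$\varepsilon^{-k}\prod_{j\le k}\beta_j\le\mathcal N(\mathcal E,\varepsilon B_2^n)\le e^{Cn}\mathcal N(K,\varepsilon B_2^n).\qquad\square$$

**Lemma 2.3.** *If $K=K_{n,N}$ satisfies Assumption 1 and $2k\le n$, then $c_k(K)\ge c\,g_{2k}(K)^2/\varphi_k$.*

*Proof.* Let $r>c_k(K)$. We show that $g_{2k}(K)\le C\sqrt{r\varphi_k}$. By (2) we may assume that $s=r/\varphi_k<1$.

Choose $E$ of codimension $k-1$ with $K\cap E\subset rB_2^n$. The image of $K$ in $\mathbb R^n/E$ has an $s$-net, in its own norm, of at most $(3/s)^k$ points. Lift the net to $Y\subset K$. For each $x\in K$ there are $y\in Y$ and $z\in K$ with $x-y-sz\in3K\cap E$. Hence $K\subset Y+sK+3rB_2^n$. By (2), $\mathcal N(K,CrB_2^n)\le(6/s)^k$, which gives the required bound. $\square$

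**Lemma 2.4.** *Let $0<a,\zeta<1$, and let $K=K_{n,N}$ satisfy Assumption 1. If $k+\zeta n\le d\le n$ and $g_d(K)\ge a\sqrt L$, then $f_k(K)\ge(ca)^{1/\zeta}\sqrt{L/n}$.*

*Proof.* We use a counting argument of Vershynin [20]. A *cell* of a finite non-empty set $A\subset\mathbb Z^n$ is a cube $z+[0,1]^\sigma$, $z\in\mathbb Z^\sigma$, contained in $\operatorname{conv}P_\sigma A$. The choice $\sigma=\emptyset$ contributes one cell. Then $A$ has at least $|A|$ cells. Indeed, slice $A$ by its last coordinate and use induction. A cube that is a cell of exactly $l\ge1$ slices is a cell of $A$, and by convexity it yields at least $l-1$ further cells involving the last coordinate.

Suppose that $f_k(K)<t=s\sqrt{L/n}$, where $s\le1$. The points of $t\mathbb Z^n$ in $K+(t/2)B_\infty^n$ are centres of balls of radius $s\sqrt L$ covering $K$. So there are at least $(a/s)^d$ of them. Some coset of $3t\mathbb Z^n$ contains a subset $A$ of at least $3^{-n}(a/s)^d$ of these points.

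Each cell of $A$, now of side $3t$, lies in $P_\sigma K+(t/2)B_\infty^\sigma$. Comparing support functions, the concentric cube of side $2t$ lies in $P_\sigma K$. By symmetry and convexity $tB_\infty^\sigma\subset P_\sigma K$, so $|\sigma|<k$.

By (1) and (2), the number of cells for a given $\sigma$ of size $j$, $1\le j<k$, is at most
$$t^{-j}\operatorname{vol}(P_\sigma K)\le\left(\frac{Cn}{js}\right)^j\le C^ns^{-k}.$$
Summing over $\sigma$ gives $(a/s)^d\le C^ns^{-k}$. Therefore $s^{\zeta n}\ge s^{d-k}\ge(ca)^n$. $\square$

For the last lemma we need three known facts. Write $\ell(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, with $g$ a standard Gaussian vector.

- *Restricted invertibility* [19]. If $Q$ is an orthogonal projection of rank $d$ on $\mathbb R^M$, there is a set $I$ of size $\lfloor d/4\rfloor$ such that $\|Q\lambda\|\ge\frac12\sqrt{d/M}\,\|\lambda\|$ for all $\lambda$ supported on $I$.
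- *Schütt's estimate* [17]. If $\log M\le j\le M/2$, then $\mathcal N\bigl(B_1^M,c\sqrt{\log(M/j)/j}\,B_2^M\bigr)\ge2^j$.
- *The low $M^*$ estimate and the Dvoretzky–Milman theorem* [13, Chapter 5], [21, Chapter 11]. If $K\subset rB_2^n$ is compact, convex and symmetric, then $c_d(K)\le C\ell(K)/\sqrt d$. Also, a standard Gaussian $j\times n$ matrix $G$ satisfies $GK\supset(\ell(K)-Cr\sqrt j)_+B_2^j$ with probability at least $3/4$.

**Lemma 2.5.** *Let $0<a<1$, let $n\ge n_0(a)$, and let $K=K_{n,N}$ satisfy Assumption 1. Suppose that $an\le d\le n$, that $c_d(K)\ge a\sqrt L$, and that some set of at most $n$ rows of $\Gamma$ forms a matrix with $s_d\ge a\sqrt n$. Then $g_k(K)\ge c(a)\varphi_k$ for all $k\le d$.*

*Proof.* Constants in this proof depend on $a$. By Lemma 2.2, $g_d(K)\ge c\sqrt L$. We first prove that
$$\mathcal N(K,c\varphi_jB_2^n)\ge2^j\qquad(1\le j\le n).\tag{4}$$
Let $\kappa=\kappa(a)$ be small. For $j\ge\kappa n$ we have $\varphi_j\le\sqrt L/\kappa$, and (4) follows from the bound on $g_d$. By (1), the case $j<\log N$ follows from the case $j=\lceil\log N\rceil$. So let $\log N\le j\le\kappa n$.

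Suppose that $\log(n/j)\ge L$, so that $\varphi_j^2\le2(n/j)\log(n/j)$. Apply restricted invertibility to the projection onto the first $d$ left singular vectors of the given submatrix. This produces a set $I$ of $\lfloor d/4\rfloor$ rows with $\|\sum_{i\in I}\lambda_ix_i\|\ge c\sqrt n\|\lambda\|$ for all $\lambda$. Schütt's estimate now gives (4).

Otherwise $\log(2N/j)\le2L$. The set $K'=K\cap a\sqrt L\,B_2^n$ has $c_d(K')=a\sqrt L$, so $\ell(K')\ge c\sqrt{nL}$. For small $\kappa$, a Gaussian $j\times n$ matrix therefore satisfies $GK\supset bB_2^j$, where $b=c\sqrt{nL}$, with probability at least $3/4$.

Let $\Lambda\ge1$ and $l=\lceil\Lambda j/L\rceil$, and let $Y$ be the set of averages of $l$ points $\pm x_i$, with repetitions allowed. Since $j\ge L$,
$$\log|Y|\le l\log(e+2eN/l)\le C\Lambda j.$$
By Gaussian concentration and a union bound, we may fix $G$ which, in addition, satisfies
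$$\|Gx_i\|\le C\sqrt{nj}\quad(i\le N),\qquad\|G(y-y')\|\le C\sqrt{\Lambda j}\,\|y-y'\|\quad(y,y'\in Y).$$
Averaging $l$ independent random vertices (Maurey's argument) shows that each point of $GK$ is within $C\sqrt{nj/l}$ of $GY$. Fix $\Lambda$ so that this distance is at most $b/4$.

If $M$ balls of radius $c\varphi_j\le c\sqrt{2nL/j}$ cover $K$, with $c$ small enough, then $GY$ splits into $M$ sets of diameter at most $b/4$. Thus $M$ balls of radius $b/2$ cover $bB_2^j$, and $M\ge2^j$. This proves (4).

Now fix $\varepsilon>0$, put $M=\mathcal N(K,\varepsilon B_2^n)$, and choose $j$ with $2^{j-1}\le M<2^j$. If $j\le n$, then (4) and (1) give
$$\varepsilon M^{1/k}\ge c\varphi_k\min\{1,k/j\}\,2^{(j-1)/k}\ge c\varphi_k/2.$$
If $j>n$, then $M\ge2^d$, and
$$\varepsilon M^{1/k}\ge g_d(K)M^{1/k-1/d}\ge c\sqrt L\,2^{d/k-1}\ge c\varphi_k.\qquad\square$$

## 3. Upper Bounds on the Probability of Failure

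We begin with the central estimate. It needs neither an upper bound on $N$ nor a lower bound on $n$.

**Theorem 3.1.** *For every $0<\eta<1$ there are $\delta,C_1>0$ such that, whenever $N\ge C_1n$ and $1\le k\le n$,*
$$\Pr\left(c_k(K_{n,N})<\delta\sqrt{\min\{m,L\}}\right)\le2^{-(1-\eta)Nm}.$$

Two lemmas precede the proof. The first is a stable form of Odlyzko's observation [12] that a subspace of codimension $m$ contains at most a fraction $2^{-m}$ of the cube. Its proof combines the Fourier transform with the Brascamp–Lieb inequality, as in [1] and [16]. From now on $X$ is uniform on $\{-1,1\}^n$.

**Lemma 3.2.** *Let $\dim E=m$ and $y\in E$, and put $Z(t)=\mathbb E\exp(-t\|P_EX-y\|^2)$.*

(i) *If $t\ge1$ and $\|P_Ee_i\|^2\le1/t$ for all $i$, then $Z(t)\le t^{-m/2}$.*

(ii) *For every $E$ and $t\ge4$, $Z(t)\le2^{-m}(1+e^{-t/4})^m$.*

*Proof.* Put $w_i=\|P_Ee_i\|^2$ and $v_i=P_Ee_i/\sqrt{w_i}$, omitting indices with $w_i=0$. Then $\sum w_iv_i\otimes v_i$ is the identity on $E$, and $\sum w_i=m$.

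Let $g$ and $\xi$ be standard Gaussian in $E$ and in $\mathbb R$. The geometric Brascamp–Lieb inequality [1] states that $\mathbb E\prod F_i(\langle g,v_i\rangle)^{w_i}\le\prod(\mathbb EF_i(\xi))^{w_i}$ for non-negative functions $F_i$. Writing $e^{-t\|z\|^2}$ as the characteristic function of $\sqrt{2t}\,g$, we obtain
$$Z(t)\le\mathbb E\prod_i\left|\cos\bigl(\sqrt{2tw_i}\langle g,v_i\rangle\bigr)\right|\le\prod_i\left(\mathbb E\left|\cos\bigl(\sqrt{2tw_i}\,\xi\bigr)\right|^{1/w_i}\right)^{w_i}.$$
We have $|\cos x|^{1/w}\le\sum_{j\in\mathbb Z}e^{-(x-\pi j)^2/(2w)}$. In case (i), $w_i(1+2t)\le3$, so each inner expectation is at most
$$(1+2t)^{-1/2}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/6}\le t^{-1/2}.$$
Here we used that the sum is less than $\sqrt2$. This proves (i).

For (ii) we use induction on $m$, the case $m=0$ being trivial. If all $w_i\le1/4$, then $Z(t)\le Z(4)\le2^{-m}$ by (i). Otherwise take $i$ with $w_i>1/4$ and let $E'=E\cap v_i^\perp$. Then $P_{E'}e_i=0$, and
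$$\|P_EX-y\|^2=\|P_{E'}(X-y)\|^2+(\sqrt{w_i}X_i+U)^2,$$
where $U$ and the first term do not depend on $X_i$. For at least one value of $X_i$, the last square exceeds $1/4$. Averaging over $X_i$ gives a factor of at most $(1+e^{-t/4})/2$, and the induction hypothesis applies to $E'$. $\square$

We discretize subspaces by random rounding, as in [10]. Let $0<\rho\le1/16$, and let $V$ be an $n\times m$ matrix with orthonormal columns. Round its entries independently to adjacent points of $(\rho/\sqrt n)\mathbb Z$, preserving their means. The resulting matrix $W$ satisfies $|W_{ij}-V_{ij}|\le\rho/\sqrt n$ and $\mathbb E|W_{ij}|=|V_{ij}|$. For every $z\in\mathbb R^n$,
$$\|W-V\|_{HS}\le\rho\sqrt m,\qquad\mathbb E\|W^Tz\|^2\le\|V^Tz\|^2+\frac{\rho^2m}{4n}\|z\|^2.\tag{5}$$
Let $\mathcal W(m,\rho)$ be the set of all possible outcomes, as $V$ varies.

**Lemma 3.3.** *We have $|\mathcal W(m,\rho)|\le(C/\rho)^{nm}$. For all $W\in\mathcal W(m,\rho)$ and $y\in\mathbb R^m$,*
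$$\mathbb E\exp\bigl(-\|W^TX-y\|^2/\rho\bigr)\le2^{-m}e^{17\rho m}.$$

*Proof.* The matrices $\sqrt n\,W/\rho$ are integer points of a ball of radius $2\sqrt{nm}/\rho$ in $\mathbb R^{nm}$. Comparing volumes gives the first claim.

By (5), at most $4\rho^2m$ singular values of $W$ are less than $1/2$. Let $E$ be spanned by the left singular vectors belonging to the others. For a suitable $y'\in E$, we have $\|W^Tx-y\|\ge\frac12\|P_Ex-y'\|$ for all $x$. Apply Lemma 3.2(ii) with $t=1/(4\rho)$, and use $e^{-t/4}\le16\rho$. $\square$

*Proof of Theorem 3.1.* Let $\rho=\rho(\eta)$ be small, and put $\delta=\rho^{3/2}$. Call a *tube* any set
$$S=\{x\in\{-1,1\}^n:\|W^T(x-z)\|^2\le3\rho^{3/2}m\},\qquad W\in\mathcal W(m,\rho),\ z\in\{-1,1\}^n.$$
By Lemma 3.3 there are at most $(C/\rho)^{nm}$ tubes, and each satisfies
$$\Pr(X\in S)\le2^{-m}e^{8\sqrt\rho\,m}.\tag{6}$$

Fix points $x_1,\dots,x_N$ for which $c_k(K_{n,N})<\delta\sqrt{\min\{m,L\}}$. Put
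$$u=4\rho\min\{m,L\}+2h(\sqrt\rho),\qquad\alpha=e^{-u}.$$
We claim that for every non-empty $J\subset\{1,\dots,N\}$, some tube contains $x_j$ for at least $\alpha|J|$ indices $j\in J$.

Apply Theorem 2.1 with $\theta=\rho^2$. It gives a probability vector $p$ with $H(p)\ge\log|J|-2\rho\min\{m,L\}$. Let the columns of $V$ be $m$ orthonormal eigenvectors of its covariance matrix with eigenvalues at most $\rho^2$. Let $x,x'$ be drawn independently according to $p$, and let $W$ be an independent rounding of $V$. By (5),
$$\mathbb E\|W^T(x-x')\|^2\le3\rho^2m.$$
Fix $W$ and $z=x'$ for which the conditional expectation obeys this bound, and let $S$ be the corresponding tube. By Markov's inequality, the set $J'=\{j\in J:x_j\in S\}$ has mass $\pi\ge1-\sqrt\rho\ge3/4$ under $p$. On the other hand,
$$H(p)\le h(\pi)+\pi\log|J'|+(1-\pi)\log|J|.$$
Hence $\log(|J|/|J'|)\le u$, as claimed.

Starting from $J_0=\{1,\dots,N\}$, apply the claim $R=\lceil e^u\log(1/\rho)\rceil$ times. At step $s$, remove from $J_{s-1}$ the indices captured by a tube $S_s$, and call the remainder $J_s$. If $J_{s-1}$ is empty, any tube will do. Then $|J_s|\le(1-\alpha)^sN$, and in particular $|J_R|\le\rho N$. Label each index $i$ by the step $t_i$ at which it is removed, with $t_i=R+1$ for $i\in J_R$. Then
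$$\sum_it_i=\sum_{s=0}^R|J_s|\le N/\alpha.$$

It remains to count. Since $e^u\le4(2N/n)^{1/4}$, the number of sequences $(S_1,\dots,S_R)$ is at most $(C/\rho)^{nmR}\le e^{\rho Nm}$, provided that $N/n\ge C_1(\rho)$.

The weights $\prod_i\alpha(1-\alpha)^{t_i-1}$ sum to one over all sequences of $N$ positive integers. So the number of label sequences with sum at most $N/\alpha$ does not exceed
$$\alpha^{-N}(1-\alpha)^{N-N/\alpha}=\exp\bigl(N[u+v\log(1+1/v)]\bigr)\le e^{N(u+\sqrt{2u})}.$$
Here $v=e^u-1$, and we used $v\log(1+1/v)\le\min\{1,\sqrt v\}\le\sqrt{2u}$.

For fixed tubes and labels, at least $(1-\rho)N$ independent points must lie in prescribed tubes. By (6), the probability in the theorem is at most
$$e^{\rho Nm}\,e^{N(u+\sqrt{2u})}\left(2^{-m}e^{8\sqrt\rho\,m}\right)^{(1-\rho)N}.$$
As $\rho\to0$, the ratio $(u+\sqrt{2u})/m$ tends to zero uniformly in $m\ge1$ and $L$. A sufficiently small $\rho$ therefore gives the result. $\square$

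When $N/n$ is bounded, so is $L$, and (3) becomes useful. The next two lemmas supply the required singular value bounds. The first uses a version, for subspaces, of the division into compressible and incompressible vectors [15].

**Lemma 3.4.** *For every $0<\eta<1$ there are $\tau,\kappa>0$ such that, if $N\ge2n$ and $1\le m\le\kappa n$, then*
$$\Pr\bigl(s_k(\Gamma)\le\tau\sqrt N\bigr)\le2^{-(1-\eta)Nm}.$$

*Proof.* We choose $\rho,\gamma,\tau,\kappa$ in this order, each small in terms of $\eta$ and its predecessors. On the event in question, some $n\times m$ matrix $V$ with orthonormal columns satisfies $\|\Gamma V\|_{op}\le\tau\sqrt N$. Let $\sigma$ index the rows of $V$ with squared norm at most $m/(\gamma n)$, and let $V_\sigma$ be the submatrix they form. Note that $|\sigma^c|\le\gamma n$.

Suppose first that $\|V_\sigma\|_{HS}^2\le\gamma m$. The Cauchy–Schwarz inequality, applied on $\sigma$ and on $\sigma^c$, gives $\sum|V_{ij}|\le2m\sqrt{\gamma n}$. By (5) and Markov's inequality, some $W\in\mathcal W(m,\rho)$ satisfies
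$$\|\Gamma W\|_{HS}^2\le4\rho^2Nm,\qquad\sum|W_{ij}|\le6m\sqrt{\gamma n}.$$
The integer vector $\sqrt n\,W/\rho\in\mathbb Z^{nm}$ has $\ell_1$ norm at most $(6\sqrt\gamma/\rho)nm$. For small $\gamma$ there are at most $e^{\rho nm}$ such vectors. By Lemma 3.3 and the independence of the rows, this case has probability at most
$$e^{\rho nm}e^{4\rho Nm}\left(2^{-m}e^{17\rho m}\right)^N\le2^{-Nm}e^{22\rho Nm}.$$

Otherwise at least $m'=\lceil\gamma m/2\rceil$ singular values of $V_\sigma$ are at least $\sqrt{\gamma/2}$. Restrict $V$ to $m'$ corresponding right singular vectors, and round with parameter $\tau$. For $\tau^2\le\gamma/32$, (5) yields $W\in\mathcal W(m',\tau)$ such that

- $\|\Gamma W\|_{HS}^2\le2\tau^2Nm'$;
- the rows of $W_\sigma$ have norm at most $2\sqrt{m/(\gamma n)}$;
- at least $3m'/4$ singular values of $W_\sigma$ are at least $\sqrt{\gamma/8}$.

Fix any $W$ that has the last two properties for some $\sigma$. Let $E\subset\mathbb R^\sigma$ be spanned by the left singular vectors belonging to these singular values, and put $t=\gamma/(8\tau^2)$. For small $\kappa$,
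$$\|P_Ee_i\|^2\le\frac{32m}{\gamma^2n}\le\frac1t.$$
Conditioning on the coordinates outside $\sigma$ and using Lemma 3.2(i), we get $\mathbb E\exp(-\|W^TX\|^2/\tau^2)\le t^{-3m'/8}$. Since $n\le N/2$, the second case has probability at most
$$(C/\tau)^{nm'}e^{2Nm'}t^{-3Nm'/8}\le\bigl(C(\gamma)\tau^{1/4}\bigr)^{Nm'}\le2^{-Nm}$$
for small $\tau$. Add the two bounds, noting that $N\ge2/\kappa$ is large. $\square$

**Lemma 3.5.** *For all $0<\eta,\zeta<1$ there are $a,n_0>0$ with the following property. If $n\ge n_0$, $N\ge2n$ and $m\ge\zeta n$, then outside an event of probability $2^{-(1-\eta)(N-k)m}$, some set of at most $n$ rows of $\Gamma$ forms a matrix with $s_k\ge a\sqrt n$.*

*Proof.* Let $\omega=\omega(\eta,\zeta)$ be small, and put $d=k+\lceil\omega n\rceil\le n$. Apply Lemma 3.2(ii) with $t=1/\varepsilon$, for a small $\varepsilon=\varepsilon(\omega)$. It shows that $X$ is within $\varepsilon\sqrt n$ of a fixed subspace of dimension at most $d$ with probability at most $2^{-(n-d-\omega n)}$.

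Select rows one at a time, each at distance greater than $\varepsilon\sqrt n$ from the span of those already selected. If the process stops before step $d$, then some $d$ rows span a subspace within $\varepsilon\sqrt n$ of all the others. For small $\omega$ and large $n$, this has probability at most
$$2^N2^{-(N-d)(n-d-\omega n)}\le2^{-(1-\eta)(N-k)m}.$$

Otherwise the first $d$ selected rows form a matrix with $\prod_js_j\ge(\varepsilon\sqrt n)^d$ and $\sum_js_j^2=dn$. By the arithmetic–geometric mean inequality, $\prod_{j<k}(s_j/\sqrt n)\le e^d$. Hence $(s_k/\sqrt n)^{d-k+1}\ge(\varepsilon/e)^d$, and $s_k\ge(\varepsilon/e)^{1/\omega}\sqrt n$. $\square$

To combine these estimates, write
$$q_{\eta,C}(k)=\begin{cases}2^{-(1-\eta)Nm}&\text{if }N\ge C\min\{k,m\},\\ 2^{-(1-\eta)(N-k)m}&\text{otherwise.}\end{cases}$$

**Corollary 3.6.** *For every $0<\eta<1$ there are $a,C>0$ with the following property. If Assumption 1 holds, $n\ge C$ and $1\le k\le n$, then outside an event of probability $q_{\eta,C}(k)$,*
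$$c_j(K_{n,N})\ge a\sqrt{\min\{n-j+1,L\}}\qquad\text{for all }j\le k.$$

*Proof.* We use the preceding results with $\eta/2$ in place of $\eta$. If $N\ge C_1n$, sum the bounds of Theorem 3.1 over $j\le k$. The geometric series is at most $2^{-(1-\eta)Nm}$ for large $N$.

If $N<C_1n$, then $L\le\log(2C_1)$, and by (3) it suffices to bound $s_k(\Gamma)/\sqrt N$ below by a constant. For $m\le\kappa n$ use Lemma 3.4. For $m>\kappa n$, Lemma 3.5 gives failure probability at most $2^{-(1-\eta/2)(N-k)m}$. In this last case take $C\ge\max\{C_1/\kappa,2/\eta\}$. Then $N<Cm$, so the condition $N\ge C\min\{k,m\}$ forces $N\ge Ck$, and hence $N-k\ge(1-\eta/2)N$. $\square$

*Proof of the upper bounds in Theorem 1.2.* Put $\zeta=\eta^2/100$, and let $C'$ be the constant in Corollary 3.6 with $\zeta$ in place of $\eta$. Take $C_0\ge C'/\zeta$ sufficiently large. Constants now depend on $\eta$, and $K=K_{n,N}$.

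Suppose first that $k\ge\zeta n$, so that $\varphi_k\le\sqrt L/\zeta$. Corollary 3.6 gives the assertion for $c_k$, and Lemma 2.2 then gives it for $g_k$.

If also $k\le(1-\eta)n$, put $d=k+\lceil\zeta n\rceil$. By Corollary 3.6 at $d$ and Lemmas 2.2 and 2.4, $f_k(K)\ge c\sqrt{L/n}$ outside an event of probability $q_{\zeta,C'}(d)$. We have
$$n-d+1\ge(1-2\zeta/\eta)m,\qquad N-d\ge(1-2\zeta)(N-k).$$
Moreover, $N\ge C_0\min\{k,m\}$ implies $N\ge C'n$. Thus $q_{\zeta,C'}(d)\le q_{\eta,C_0}(k)$, as required.

Now let $k<\zeta n$. It suffices to bound the failure probabilities by $2^{-(1-\eta)Nn}$. Put $d=\lceil2\zeta n\rceil$. By Corollary 3.6 and Lemma 3.5, the hypotheses of Lemma 2.5 hold, with some $a=a(\eta)$, outside an event of probability
$$2\cdot2^{-(1-\zeta)(N-d)(n-d)}\le2^{-(1-\eta)Nn}.$$
When they hold, $g_j(K)\ge c\varphi_j$ for all $j\le d$. This includes $j=k$ and $j=2k$, so Lemma 2.3 and (1) give $c_k(K)\ge c\varphi_k$. Lemma 2.4 applies on the same event, and therefore
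$$\Pr\left(f_{\lfloor\zeta n\rfloor}(K_{n,N})<c\sqrt{\frac{\log(2N/n)}{n}}\right)\le2^{-(1-\eta)Nn}.\tag{7}$$
This holds for all sufficiently large $n$ and all $N$ satisfying Assumption 1.

To pass from (7) to $f_k$, we use independent blocks of coordinates, as in [11]. Let $b_0=\max\{\lceil k/\zeta\rceil,\lceil\log_2N\rceil\}\le n$, and partition the coordinates into blocks with sizes between $b_0$ and $2b_0$. Each block size $b$ satisfies $2b\le N\le2^b$ and $\lfloor\zeta b\rfloor\ge k$, and $b$ is large when $C_0$ is large. Thus (7) applies to the projection onto each block.

The probability that all blocks are exceptional is at most $\prod_b2^{-(1-\eta)Nb}=2^{-(1-\eta)Nn}$. If a block of size $b$ is not exceptional, then by (1),
$$f_k(K)\ge c\varphi_b/\sqrt n\ge c\varphi_k/\sqrt n.\qquad\square$$

The sharp constant in the exponent has two consequences. The first is a deterministic statement about dense subsets of the cube.

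**Corollary 3.7.** *For every $0<\eta<1$ there is $\delta>0$ such that, for all $1\le k\le n$, every $T\subset\{-1,1\}^n$ with $|T|>2^{n-(1-\eta)m}$ satisfies $c_k(\operatorname{absconv}T)\ge\delta\sqrt m$.*

*Proof.* Take $\delta$ from Theorem 3.1, and take $N\ge C_1n$ with $L\ge m$. If the conclusion failed, then the event that all the $x_i$ belong to $T$ would have probability $(2^{-n}|T|)^N\le2^{-(1-\eta)Nm}$, contrary to the hypothesis. $\square$

The second says that extremality at indices up to $cn$ survives arbitrary changes to almost half of the signs.

**Corollary 3.8.** *For every $0<p<1/2$ there are $\delta,c,n_0>0$ with the following property. If Assumption 1 holds and $n\ge n_0$, then with probability at least $1-e^{-cNn}$, no sign matrix differing from $\Gamma$ in at most $pNn$ entries belongs to $\mathcal C_k(\delta)\cup\mathcal G_k(\delta)\cup\mathcal F_k(\delta)$ for any $k\le cn$.*

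*Proof.* Choose $\eta<1/2$ with $(1-\eta)^3\log2>h(p)$. By Theorem 1.2, the union of these events over $k\le\eta n$ has probability at most $3n\,2^{-(1-\eta)^3Nn}$. A Hamming ball of radius $pNn$ contains at most $e^{h(p)Nn}$ matrices, and the claim follows by multiplying the two bounds. $\square$

## 4. Lower Bounds on the Probability of Failure

*Proof of the lower bound in Theorem 1.2.* Let $k\ge2$. With probability $2^{-Nm}$, each of the last $m$ columns of $\Gamma$ equals the first. Then $\dim K_{n,N}\le k-1$, and all three parameters vanish. $\square$

The same example shows that Corollary 3.7 fails for sets of size $2^{n-m}$ when $k\ge2$. If only the last $m-j$ columns are required to equal the first, then $c_k(K_{n,N})\le\sqrt j$. Taking $m\le L$ and $j=\lfloor\delta^2m\rfloor$, with $m$ large, shows that $\delta$ must tend to zero with $\eta$ in Theorem 1.2.

For the combinatorial dimension near $n$ there is a much more likely obstruction: all the vertices may lie in a single slab. To exploit it, we use the following standard consequence of the restricted isometry property [5, Chapters 6 and 9]. If $M\ge2d$, then with probability at least $1-2e^{-cd}$, a random $d\times M$ sign matrix $A$ satisfies
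$$c\sqrt d\,\|\lambda\|-C\sqrt{\log(M/d)}\le\|A\lambda\|\le C\sqrt d\,\|\lambda\|+C\sqrt{\log(M/d)}\qquad(\lambda\in B_1^M).\tag{8}$$

*Proof of Theorem 1.3.* By taking the constant $c$ small, we may assume that $k\ge n/2$ and that $n\ge L\ge64/c^2$ is large. Then $\sqrt L\le\varphi_k\le2\sqrt L$.

The upper bound follows from the inclusion theorem of [9] (see [11, Theorem 1.4]). For $0<\beta\le1/2$, it gives $K_{n,N}\supset c'\sqrt{\beta L/n}\,B_\infty^n$ outside an event of probability $\exp(-cn^\beta N^{1-\beta})$. Take $\beta=(3\delta/c')^2$.

For the lower bound, let
$$S=\left\{x\in\mathbb R^n:\Bigl|\sum_jx(j)\Bigr|\le\frac\delta4\sqrt{nL}\right\}.$$
By Hoeffding's inequality, $\Pr(X\notin S)\le2e^{-\delta^2L/32}<0.28$. Hence
$$\Pr(x_1,\dots,x_N\in S)\ge\exp\left(-4N(n/N)^{\delta^2/32}\right).\tag{9}$$

Call a family of sign vectors *regular* if every $y$ in its symmetric convex hull satisfies
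$$\|y\|\le C_2\bigl(\|P_\sigma y\|+\sqrt L\bigr)\qquad\text{whenever }|\sigma|=k.$$
Subfamilies of a regular family are regular. For a suitable absolute constant $C_2$, a family of $2N$ independent uniform points is regular with probability at least $3/4$. To see this, take these points as the columns of $A$. Apply the upper bound in (8) to $A$ and the lower bound to every $P_\sigma A$. There are at most $e^{nh(c\delta^2)}$ choices of $\sigma$, so a union bound suffices when $c$ is small.

By Chebyshev's inequality, with probability at least $3/4$, at least $N$ of these $2N$ points lie in $S$. Given their indices, the first $N$ of them are independent and uniform on $S\cap\{-1,1\}^n$. It follows that, conditionally on the event in (9), the family $(x_i)_{i\le N}$ is regular with probability at least $1/2$.

It remains to show that a regular family in $S$ has $f_k(K_{n,N})<\varepsilon$, where $\varepsilon=\delta\sqrt{L/n}$. If not, some $y\in K_{n,N}$ equals $\varepsilon$ on a set $\sigma$ of $k$ coordinates. Then $\|P_\sigma y\|\le\sqrt L$, so $\|y\|\le2C_2\sqrt L$. For small $c$,
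$$\sum_jy(j)\ge\varepsilon k-2C_2\sqrt{(n-k)L}\ge\left(\tfrac12-2C_2\sqrt c\right)\delta\sqrt{nL}>\frac\delta4\sqrt{nL}.$$
This contradicts $K_{n,N}\subset S$. $\square$
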